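# Grouping Quantile Association Curves when the Percentile Scale Is Rough

Claude

*Autonomous unpublished manuscript*

## Abstract

Traits measured in different units can be compared through their age-specific percentiles and grouped by the quantile association curves they share. The percentiles must be estimated, and we determine what this costs. We assume that the curves are Hölder of order $r$, and that the reference distributions and the age density are Hölder of order $s\le1$ in age. The covariates are bounded, include an intercept, and are not collinear at any age. The conditional rank densities are positive and Lipschitz on an interior interval. For a fixed number of responses and $r\ge1/2$, the minimax $L_2$ separation for exact group recovery is of order
$$\max\{n^{-2r/(4r+1)},\ n^{-4rs/(4rs+2r+s)}\}.$$
Unknown percentiles therefore leave the rate unchanged exactly when $s\ge 2r/(4r+1)$. A polynomial-time procedure, tuned with the class parameters, attains this rate. It also handles a growing number $K$ of responses, with $n$ replaced by $n/\log K$. The procedure uses a multiresolution correction of the quantile score. For $s>1/2$ and under a continuity condition, the corrected score has the linear expansion of Wang, Ma and Wei (2026) for every spline dimension $o(n)$. Their rate window ends at $o\{n^{1/3}(\log n)^{-4/3}\}$.

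## 1 Introduction

When several traits are recorded on people of different ages, some of them may be associated with a predictor in the same way. Wang, Ma and Wei (2026) proposed a model for finding such traits. Each response is converted to its percentile among people of the same age. A quantile of this percentile follows a varying-coefficient regression, and responses with equal coefficient curves form a group. These authors expanded the quantile score computed from estimated percentiles (their Theorem 1) and proved that an information criterion recovers the groups (their Theorem 2).

Their results leave open how close two groups may be, and whether estimating the percentile scale makes grouping harder. The number of responses and the loss from pooling distinct curves are fixed in their theory. Their first-stage error bound has the bias of a reference distribution that is Lipschitz in age, and their rate window limits the spline dimension to $o\{n^{1/3}(\log n)^{-4/3}\}$. Their exact search needs $2^K-1$ fits, and they ask for a faster search with statistical guarantees.

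Related work on estimated conditional ranks includes root-$n$ theory for conditional copulas (Portier and Segers, 2018), conditional rank-rank regression (Chernozhukov et al., 2024), and debiasing with estimated representers (Escanciano and Gazzei, 2026). Vogt and Linton (2017, 2020) cluster curves of directly observed responses by pairwise distances. The known-rank separation rate $n^{-2r/(4r+1)}$ is the classical signal-detection rate (Ingster and Suslina, 2003). Rough nuisance functions are known to slow the estimation of functionals (Robins et al., 2009), variances (Shen et al., 2020), and treatment effects (Kennedy et al., 2024; Liu and Neykov, 2026). Our exponent for curve estimation is that of Kennedy et al. (2024) with one nuisance smoothness set to zero.

We obtain three results under Conditions A1–A4 below. These require bounded covariates that are not collinear at any age, positive Lipschitz rank densities, and Hölder smoothness in age.

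1. A corrected score has the expansion of Wang, Ma and Wei, with the same influence function, for all spline dimensions $o(n)$. This requires fixed $K$, reference smoothness $s>1/2$, and continuity in age of the rank-estimation term.
2. We find the minimax separation for exact recovery when $K$ is fixed and $r\ge1/2$. We also find the minimax rates for the curves and, when $r\ge1$, for the adjustment coefficients. Each rate changes form at an explicit value of $s$.
3. For every $r>0$ and $s\in(0,1]$, a polynomial-time search recovers groups with fixed separation whenever $\log K=o(n)$.

Our correction is a second-order U-statistic in the spirit of Robins et al. (2008). Zhang, Liu and Zhang (2026) develop such statistics for implicitly defined treatment parameters. We borrow the trade-off between two resolutions from Robins et al. (2008, 2017), and the use of separate samples for separate nuisances from Newey and Robins (2018). The particular difficulty here is that the unknown distribution function enters through an indicator, while its representer need not be smooth enough to estimate.

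The full conditions of Wang, Ma and Wei are in a supplement that we did not have. Our comparisons refer to their main text, and we do not claim that their conditions imply ours.

Section 2 describes the procedures, Section 3 states their properties, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2 Corrected Estimation and Selection of Shared Curves

We first correct the score within a short age interval. We then estimate each curve from the corrected scores and compare the curves in pairs.

### 2.1 Conditional-Rank Model and Conditions

We observe $n$ independent copies of $\{(Y_k,X_k,C_k,T_k):k\le K\}$, where $Y_k,X_k\in\mathbb R$, $C_k\in\mathbb R^q$ and $T_k\in[0,1]$. Dependence across $k$ is unrestricted. Write $Z_k=(X_k,C_k^\top)^\top$ and $W_k=(Z_k,T_k)$. Define
$$F_k(y\mid t)=\mathbb P(Y_k\le y\mid T_k=t),\qquad R_k=F_k(Y_k\mid T_k),\qquad G_k(u\mid w)=\mathbb P(R_k\le u\mid W_k=w).$$
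At a fixed level $\tau\in(0,1)$, the model is
$$Q_{R_k}(\tau\mid W_k)=v_k^0(W_k):=X_k\alpha_k(T_k)+C_k^\top\xi_k. \tag{2.1}$$
The partition $\mathcal G_0$ groups responses with equal curves and has $M_0$ blocks. Its separation is $d_{\min}=\min\{\|\alpha_k-\alpha_{k'}\|_2:\alpha_k\ne\alpha_{k'}\}$, with $d_{\min}=\infty$ if $M_0=1$.

Fix $r>0$, $s\in(0,1]$, $\kappa\in(0,1/8)$ and $\Lambda\ge1$. Let $\mathcal P$ be the class of laws that satisfy the following conditions for every $k$.

**A1 (design).** We have $|Z_k|\le\Lambda$ and $\mathbb E(Z_kZ_k^\top\mid T_k)\succeq\Lambda^{-1}I$. The density $p_k$ of $T_k$ lies in $[\Lambda^{-1},\Lambda]$, and $|p_k(t)-p_k(t')|\le\Lambda|t-t'|^s$.

**A2 (rank density).** Each $G_k(\cdot\mid w)$ is continuous. On $[\kappa,1-\kappa]$ it has a $\Lambda$-Lipschitz derivative $b_k(\cdot\mid w)$ with values in $[\Lambda^{-1},\Lambda]$.

**A3 (reference distribution).** Each $F_k(\cdot\mid t)$ is continuous, and $\sup_y|F_k(y\mid t')-F_k(y\mid t)|\le\Lambda|t-t'|^s$. If $y<y'$ and both $F_k(y\mid t)$ and $F_k(y'\mid t)$ lie in $[\kappa,1-\kappa]$, then
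$$|\mathbb P(y<Y_k\le y'\mid t')-\mathbb P(y<Y_k\le y'\mid t)|\le\Lambda|t-t'|^s\,\mathbb P(y<Y_k\le y'\mid t).$$

**A4 (curves).** Model (2.1) holds with $v_k^0\in[4\kappa,1-4\kappa]$, $|\xi_k|\le\Lambda$ and $|\alpha_k|\le\Lambda$. The derivative of $\alpha_k$ of order $\lceil r\rceil-1$ is Hölder with exponent $r-\lceil r\rceil+1$ and constant $\Lambda$.

Condition A3 holds for some $\Lambda$ if $Y_k$ given $T_k=t$ has a density on a fixed bounded interval that is bounded below and uniformly $s$-Hölder in $t$. The conditions allow discrete covariates. They impose no smoothness in age on $b_k$ or on the law of $Z_k$.

We write $\mathcal V=[2\kappa,1-2\kappa]$ and $\psi_\tau(u)=\tau-\mathbf 1(u<0)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(\tau,q,r,s,\kappa,\Lambda)$ unless stated otherwise.

### 2.2 A Multiresolution Correction of the Score

Consider one response and drop the index $k$. A *cell* is an age interval $\mathcal C$ of length $H$. A *block* consists of four disjoint samples $\mathcal S_1,\dots,\mathcal S_4$, each containing $m$ observations from the cell. The first three samples are used to score the fourth.

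Let $L=\lfloor\log_4m\rfloor$. Choose an integer $0\le\ell_0\le L$ and a length $h=H2^{-j}$ for some integer $j\ge0$. For $v\in\mathcal V$ and $\ell_0\le\ell\le L$, set
$$i_v=\lceil mv\rceil,\qquad n_\ell=\lceil\kappa2^{-\ell-2}m\rceil,\qquad h_\ell=\min\{H,2^{\lfloor3\ell/2\rfloor}h\}.$$
Divide $\mathcal C$ into intervals of length $h_\ell$, and let $I_\ell(t)$ be the one containing $t$. Let $\widehat q(v)$ be the $i_v$th smallest response in $\mathcal S_1$, and let $Y_{(i)}$ be the $i$th smallest response in $\mathcal S_2$. Define
$$\mathcal K_\ell(y,v)=\frac{m+1}{n_\ell}\mathbf 1\{Y_{(i_v)}<y\le Y_{(i_v+n_\ell)}\},$$
$$\widehat e_\ell(t,v)=\frac{H}{mh_\ell}\sum_{j\in\mathcal S_3}\mathbf 1\{T_j\in I_\ell(t)\}\,[\mathbf 1\{Y_j\le\widehat q(v)\}-v].$$
Write $\nabla\mathcal K_{\ell_0}=\mathcal K_{\ell_0}$ and $\nabla\mathcal K_\ell=\mathcal K_\ell-\mathcal K_{\ell-1}$ for $\ell>\ell_0$. The corrected score of observation $i\in\mathcal S_4$ is
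$$\widehat\psi_i(v)=\tau-\mathbf 1\{Y_i\le\widehat q(v)\}+\sum_{\ell=\ell_0}^L\nabla\mathcal K_\ell(Y_i,v)\,\widehat e_\ell(T_i,v). \tag{2.2}$$

The window $\mathcal K_\ell$ estimates the rank density, and $\widehat e_\ell$ estimates the percentile error of $\widehat q(v)$ near age $t$. Narrow rank windows have large variance, but their increments have small means. We can therefore pair them with long age intervals, which reduces their variance and adds little bias.

### 2.3 Local Estimation

For $\chi\ge0$, define
$$\rho_n(\chi)=\max\{n^{-1/(2+\chi)},\ n^{-2/(2+\chi+1/s)}\}. \tag{2.3}$$
Choose $\chi\in[(1/r-1)_+,1/r]$, write $\rho=\rho_n(\chi)$, and set
$$n_*=\rho^{-2-\chi},\qquad J=\lceil\rho^{-1/r}\rceil,\qquad N=\lceil n\rho/J\rceil,\qquad H=1/(JN).$$
Take $\ell_0=0$ and $n_*/(2n^2)<h\le n_*/n^2$. Divide $[0,1]$ into $J$ equal *bins*, each made of $N$ cells.

Let $P$ be the vector of the first $\lceil r\rceil$ orthonormal Legendre polynomials on $[0,1]$. In bin $j$, the design vector is $D=(XP(JT-j+1)^\top,C^\top)^\top$. Let $[u]$ be the point of $\mathcal V$ nearest to $u$.

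Put $\bar\nu=\lceil(\log n)^2\rceil$. For $1\le\nu\le\bar\nu$, form in each cell a block with $m=m_\nu=\lfloor nH/(16\Lambda\nu^2)\rfloor$. These blocks are disjoint and are filled in the order of the observation indices. Let $\widehat\Psi_\nu(\vartheta)$ be the average of $D_i\widehat\psi_i([D_i^\top\vartheta])$ over the scored observations in the bin's $N$ blocks with index $\nu$.

Starting from $\vartheta_{\bar\nu}=0$, compute
$$\vartheta_{\nu-1}=\Pi\{\vartheta_\nu+\mu\widehat\Psi_\nu(\vartheta_\nu)\},\qquad \nu=\bar\nu,\dots,1. \tag{2.4}$$
Here $\mu=\Lambda^{-3}\lceil r\rceil^{-2}$, and $\Pi$ projects onto the ball $\{|\vartheta|\le4\Lambda\}$. Using fresh data at each step is a familiar device; see, for example, Balakrishnan, Wainwright and Yu (2017).

Write the final iterate in bin $j$ as $(\widehat\theta_j^\top,\widehat\xi_j^\top)^\top$. Set $\widehat\alpha(t)=P(Jt-j+1)^\top\widehat\theta_j$ on that bin, and $\widehat\xi=J^{-1}\sum_j\widehat\xi_j$. If some cell has too few observations, set both estimates to zero.

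### 2.4 Partition Search by Pairwise Comparison

Let $\chi_r=\max\{1/(2r),1/r-1\}$, which equals $1/(2r)$ when $r\ge1/2$. Form $S$ pairs of subsamples, all disjoint and of size $n'=\lfloor n/(2S)\rfloor$. Apply Section 2.3 to each subsample with $\chi=\chi_r$. For each pair of subsamples, compute
$$\widehat d^{\,2}_{kk'}=\int_0^1(\widehat\alpha_k^{(1)}-\widehat\alpha_{k'}^{(1)})(\widehat\alpha_k^{(2)}-\widehat\alpha_{k'}^{(2)})\,dt. \tag{2.5}$$
Given a threshold $\eta>0$, link $k$ and $k'$ if more than half of the $S$ values of (2.5) are at most $\eta^2$. Let $\widehat{\mathcal G}$ be the partition into connected components, and let $\widehat M=|\widehat{\mathcal G}|$.

A block costs $O(m^2\log m)$ operations, and $m\lesssim\sqrt n$. The whole search therefore takes $O(Kn^{3/2}\log n+K^2n)$ operations.

## 3 Expansions and Minimax Rates for Shared Curves

We begin with the score expansion, continue with estimation and selection, and finish with lower bounds.

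### 3.1 Generated-Rank Score Expansion

Fix $K$ and any partition of the responses. Let $B(t)$ be a basis of continuous splines of fixed degree and dimension $J_n$ on quasi-uniform knots. Define the grouped design vector $D_k$ by $D_k^\top\vartheta=X_kB(T_k)^\top\theta_g+C_k^\top\xi_k$ when response $k$ belongs to group $g$.

Let $\vartheta=\vartheta_n$ be deterministic, with fitted values $v_k=D_k^\top\vartheta\in\mathcal V$. The spline pseudo-target of Wang, Ma and Wei is the leading example. Put
$$A=\sum_k\mathbb E\{b_k(v_k\mid W_k)D_kD_k^\top\},\qquad \Delta_k(u,t)=\mathbb E[D_kb_k(v_k\mid W_k)\{\mathbf 1(u\le v_k)-v_k\}\mid T_k=t],$$
$$\Phi_i=\sum_k\{D_{ik}\psi_\tau(R_{ik}-v_{ik})+\Delta_k(R_{ik},T_{ik})\}.$$
When $v_k$ has a density given $T_k$, this $\Phi_i$ is exactly their influence contribution. Let $\delta_k$ be defined as $\Delta_k$ with the factor $D_k$ replaced by $Z_k$, and set
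$$\omega_n^2=\max_k\ \sup_{|t-t'|\le(\log n)^{3/2}/n}\ \int_0^1|\delta_k(u,t)-\delta_k(u,t')|^2\,du.$$

In this subsection we use
$$H=\lceil\sqrt n/\log n\rceil^{-1},\qquad \frac1{2n}<h\le\frac1n,\qquad \ell_0=\lfloor\log_2\min\{\log n,(n/J_n)^{1/2}\}\rfloor.$$
For each response, split the observations of each cell into four equal parts in index order, leaving out at most three observations. Rotate the four roles cyclically, so that every retained observation receives a score (2.2). Set $\widehat\psi_{ik}=0$ when no score is defined. The score remainder is
$$R_n^{\rm sc}=\frac1{\sqrt n}\sum_{i,k}D_{ik}\widehat\psi_{ik}(v_{ik})-\frac1{\sqrt n}\sum_i\Phi_i.$$

**Theorem 1 (Corrected score expansion).** *Assume A1–A3 with $s>1/2$. Let $K$ be fixed, $J_n=o(n)$ and $\omega_n\to0$. There are events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ such that*
$$\sup_{c^\top A^{-1}c\le1}\mathbb E\{(c^\top A^{-1}R_n^{\rm sc})^2\mathbf 1_{\mathcal E_n}\}\to0.$$
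*In particular, $c_n^\top A^{-1}R_n^{\rm sc}=o_p(1)$ for deterministic $c_n$ with $c_n^\top A^{-1}c_n=O(1)$, and $|A^{-1/2}R_n^{\rm sc}|=o_p(\sqrt{J_n})$.*

The last two statements are the conclusions of Theorem 1 of Wang, Ma and Wei, with (2.2) in place of their plug-in score. The tuning does not depend on $s$. The sample splitting does not increase the first-order variance.

**Remark 1 (The continuity condition).** No rate is required for $\omega_n$. For a fixed law in $\mathcal P$, it suffices that $v_k\to v_k^0$ uniformly and that $t\mapsto\delta_k(\cdot,t)$, computed at $v_k^0$, is continuous into $L_2[0,1]$. Indeed, by A2, replacing $v_k$ by $v_k^0$ changes $\delta_k(\cdot,t)$ by $O(\sup|v_k-v_k^0|^{1/2})$ in $L_2$.

### 3.2 Curve and Coefficient Estimation

The remaining results cover every $s\in(0,1]$ and do not use the continuity condition.

**Theorem 2 (Estimation rates).** *Under A1–A4, for $n$ exceeding a constant and every $k$, the estimator with $\chi=1/r$ satisfies*
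$$\mathbb E\|\widehat\alpha_k-\alpha_k\|_2^2\lesssim\rho_n(1/r)^2.$$
*If $r\ge1$, the estimator with $\chi=0$ satisfies $\mathbb E|\widehat\xi_k-\xi_k|^2\lesssim\rho_n(0)^2$.*

### 3.3 Partition Selection

**Theorem 3 (Exact recovery).** *There are constants $c_1$ and $n_0$, not depending on $K$, with the following property. If A1–A4 hold, $n'=\lfloor n/(2S)\rfloor\ge n_0$ and $c_1\rho_{n'}(\chi_r)\le\eta\le d_{\min}/2$, then*
$$\mathbb P(\widehat M\ne M_0)\le\mathbb P(\widehat{\mathcal G}\ne\mathcal G_0)\le K^2e^{-S/8}.$$

For fixed $K$, a constant $S$ gives any prescribed error probability at separation of order $\rho_n(\chi_r)$. If $d_{\min}/\rho_n(\chi_r)\to\infty$, letting $S$ grow slowly gives consistency. For growing $K$, take $S=\lceil24\log(Kn)\rceil$ and $\eta=c_1\rho_{n'}(\chi_r)$. Groups with fixed separation are then recovered consistently whenever $\log K=o(n)$. The number of groups and their sizes are unrestricted.

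### 3.4 Lower Bounds and the Cost of Unknown Percentiles

**Theorem 4 (Lower bounds).** *Let $q\ge1$. Suppose that $\kappa$ is small enough and $\Lambda$ is large enough, depending on $(\tau,q,r)$. For large $n$, with infima over all estimators,*
$$\inf_{\widetilde\alpha}\sup_{\mathcal P}\mathbb E\|\widetilde\alpha-\alpha_1\|_2^2\gtrsim\rho_n(1/r)^2,\qquad \inf_{\widetilde\xi}\sup_{\mathcal P}\mathbb E|\widetilde\xi-\xi_1|^2\gtrsim\rho_n(0)^2.$$
*If also $K\ge2$ and $r\ge1/2$, there is a constant $c_2>0$ such that*
$$\inf_{\widetilde M}\ \sup_{\mathcal P:\ d_{\min}\ge c_2\rho_n(\chi_r)}\mathbb P(\widetilde M\ne M_0)\ge\frac14.$$
*The same bound therefore holds for the partition. All these bounds remain true when the responses have common covariates with a known law.*

Theorems 2–4 give the following minimax rates.

| Target | Threshold $s_*$ | Rate for $s\ge s_*$ | Rate for $s<s_*$ |
|---|---|---|---|
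| Curve, $r>0$ | $r/(2r+1)$ | $n^{-r/(2r+1)}$ | $n^{-2rs/(2rs+r+s)}$ |
| Separation, $r\ge1/2$, fixed $K$ | $2r/(4r+1)$ | $n^{-2r/(4r+1)}$ | $n^{-4rs/(4rs+2r+s)}$ |
| Coefficient, $r\ge1$ | $1/2$ | $n^{-1/2}$ | $n^{-2s/(2s+1)}$ |

**Remark 2 (Known percentiles).** If the ranks are observed, the third column gives the minimax rate for every $s$. For the upper bound, use $\psi_\tau(R_i-v)$ in (2.4) with the tuning for $s=1$. The bounds (S.5) are then immediate. For the lower bound, the first family in Section S.5 has $R=Y$. Thus estimating the percentile scale is free exactly when $n^{-s}$, its possible change between neighboring ages, is no larger than the known-rank rate.

## 4 Discussion

We have identified how much smoothness the percentile scale needs for grouping to be as easy as with observed ranks. The requirement lies between those for curve estimation and root-$n$ estimation, and it is always weaker than $s=1/2$.

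Several questions remain. The estimators use $r$, $\kappa$ and $\Lambda$, and they use $s$ below the threshold. We have not studied adaptation or finite-sample performance. We have not shown that the separation in Theorem 3 is sharp for $r<1/2$, or that its power of $\log K$ is sharp. Our lower bounds use rank densities that are rough in age, so the rates below the threshold may improve if these densities are assumed smooth. Finally, we have not extended the bootstrap intervals of Wang, Ma and Wei to the corrected score.

## Supplementary Material

Conditions A1–A3 remain true when $s$ is decreased, and $\rho_n(\chi)$ does not depend on $s$ once $s\ge1/2$. We may therefore assume $s\le3/5$ in Sections S.1–S.4.

### S.1 Bias and Variance in One Block

Suppose that the $4m$ observations of a block are independent, with law $P_{\mathcal C}=\mathbb P(\cdot\mid T\in\mathcal C)$. Let $a(w)$ and $v(w)\in\mathcal V$ be deterministic functions. Write $\|a\|_{\mathcal C}$ for the $L_2(P_{\mathcal C})$ norm, and put $h_*=h_{\ell_0}$. Define
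$$\Delta^*(u,t)=\mathbb E[a(W)b(v(W)\mid W)\{\mathbf 1(u\le v(W))-v(W)\}\mid T\in I_{\ell_0}(t)],$$
$$\mathcal R=\frac1m\sum_{i\in\mathcal S_4}a(W_i)\{\widehat\psi_i(v(W_i))-\psi_\tau(R_i-v(W_i))\}-\frac1m\sum_{j\in\mathcal S_3}\Delta^*(R_j,T_j).$$
Since $R$ is uniform given $T$, we have $\mathbb E\{\Delta^*(R,T)\mid T\}=0$.

**Lemma 1.** *Assume A1–A3 with $s\le3/5$. If $mH^{2s}\lesssim1$ and $m$ exceeds a constant, then*
$$|\mathbb E\mathcal R|\lesssim\|a\|_{\mathcal C}(m^{-1}+h_*^s),\qquad m\operatorname{Var}\mathcal R\lesssim\|a\|_{\mathcal C}^2\Big\{2^{-\ell_0}+2^{-\ell_0/2}\frac{H}{mh}+mh_*^{2s}\Big\}.$$

*Proof.* We repeatedly use $H^s\lesssim m^{-1/2}\le2^{-\ell}$. Let $\bar F$ be the distribution function of $Y$ under $P_{\mathcal C}$. It is continuous, and $|\bar F-F(\cdot\mid t)|\le\Lambda H^s$ for $t\in\mathcal C$. In Steps 1–3, fix $w=(z,t)$ and write $v=v(w)$ and $b=b(v\mid w)$. All bounds are uniform in $w$.

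*Step 1: the percentile error.* Let $e(t')=F(\widehat q(v)\mid t')-v$ and $e=e(t)$. Because $\bar F(\widehat q(v))$ is the $i_v$th of $m$ uniform order statistics,
$$\Big\|\sup_{t'\in\mathcal C}|e(t')|\Big\|_4\lesssim m^{-1/2}. \tag{S.1}$$
By A1, the density $p_{\mathcal C}$ of $T$ under $P_{\mathcal C}$ satisfies $Hp_{\mathcal C}=1+O(H^s)$. Also
$$\bar e_\ell:=\mathbb E\{\widehat e_\ell(t,v)\mid\mathcal S_1\}=h_\ell^{-1}\int_{I_\ell(t)}e(t')Hp_{\mathcal C}(t')\,dt'.$$
Condition A3 and (S.1) give
$$\|\bar e_\ell\|_2\lesssim m^{-1/2},\qquad \|\bar e_\ell-e\|_2\lesssim h_\ell^s+m^{-1}. \tag{S.2}$$

*Step 2: the windows.* Let $y_1<y_2$ be the endpoints of the $\ell$th window. Put $U_j=\bar F(y_j)$ and $V=(m+1)(U_2-U_1)/n_\ell$. The spacing $U_2-U_1$ has the Beta$(n_\ell,m+1-n_\ell)$ law. Hence $\mathbb EV=1$, $\operatorname{Var}V\le1/n_\ell$ and $\mathbb EV^4\le24$. We also have $\|U_j-v\|_4\lesssim2^{-\ell}$. Define
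$$\widehat b_\ell:=\mathbb E\{\mathcal K_\ell(Y,v)\mid W=w,\mathcal S_2\}=\frac{m+1}{n_\ell}\{G(F(y_2\mid t)\mid w)-G(F(y_1\mid t)\mid w)\}.$$

By Hoeffding's inequality, both $U_j$ lie in $[3\kappa/2,1-3\kappa/2]$ except with probability exponentially small in $m$. On this event, both $F(y_j\mid t)$ lie in $[\kappa,1-\kappa]$. Averaging the second part of A3 over $t'$ then gives
$$F(y_2\mid t)-F(y_1\mid t)=(U_2-U_1)\{1+O(H^s)\}.$$
The mean value theorem and A2 yield
$$|\widehat b_\ell-bV|\lesssim V(|U_1-v|+|U_2-v|+H^s).$$
Off the event, $\widehat b_\ell$ and $V$ are at most $m+1$. Thus $\|\widehat b_\ell-bV\|_2\lesssim2^{-\ell}$, and
$$|\mathbb E\widehat b_\ell-b|\lesssim2^{-\ell},\qquad \|\widehat b_\ell-b\|_2\lesssim2^{-\ell}+(2^\ell/m)^{1/2}\lesssim2^{-\ell/2}. \tag{S.3}$$
It follows also that
$$\mathbb E\{\mathcal K_\ell(Y,v)^2\mid W=w\}=\frac{m+1}{n_\ell}\mathbb E\widehat b_\ell\lesssim2^\ell. \tag{S.4}$$

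*Step 3: the conditional mean.* Let $\mathcal F=\sigma(\mathcal S_1,\mathcal S_2)$. Let $\mathfrak b(w)$ be the mean of $\widehat\psi(v)-\psi_\tau(R-v)$ given $W=w$ and $\mathcal F$. Since $\sum_\ell\nabla\widehat b_\ell=\widehat b_L$,
$$\mathfrak b(w)=\{G(v\mid w)+be-G(v+e\mid w)\}+(\widehat b_L-b)e+\sum_\ell\nabla\widehat b_\ell\,(\bar e_\ell-e).$$
The first term is $O(e^2)$. This follows from A2 when $|e|\le\kappa$, and from boundedness otherwise. In each remaining product, one factor depends on $\mathcal S_2$ and the other on $\mathcal S_1$.

Because $s\le3/5$ and $2^L\asymp\sqrt m$,
$$\sum_\ell2^{-\ell}h_\ell^s\le h_*^s\sum_\ell2^{-\ell/10}\lesssim h_*^s,\qquad \sum_\ell(2^\ell/m)^{1/2}h_\ell^s\lesssim m^{-1/4}H^s\lesssim m^{-3/4}.$$
Independence and (S.1)–(S.3) now give
$$|\mathbb E\mathfrak b(w)|\lesssim m^{-1}+h_*^s,\qquad \|\mathfrak b(w)\|_2\lesssim m^{-3/4}+h_*^s.$$
We have $\mathbb E(\mathcal R\mid\mathcal F)=\int a\mathfrak b\,dP_{\mathcal C}$. This proves the bound on $\mathbb E\mathcal R$. By Cauchy–Schwarz, it also gives
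$$m\operatorname{Var}\mathbb E(\mathcal R\mid\mathcal F)\lesssim\|a\|_{\mathcal C}^2(m^{-1/2}+mh_*^{2s}).$$

*Step 4: the conditional variance.* Given $\mathcal F$, $\mathcal R$ is a two-sample U-statistic in $O\in\mathcal S_4$ and $O'\in\mathcal S_3$. With $a=a(W)$ and $v=v(W)$, its kernel is
$$a[\mathbf 1(R<v)-\mathbf 1\{Y\le\widehat q(v)\}]+\sum_\ell\mathsf k_\ell(O,O')-\Delta^*(R',T'),$$
where
$$\mathsf k_\ell=a\,\nabla\mathcal K_\ell(Y,v)\frac H{h_\ell}\mathbf 1\{T'\in I_\ell(T)\}[\mathbf 1\{Y'\le\widehat q(v)\}-v].$$
Its conditional variance is $m^{-1}$ times the variances of the two Hoeffding projections, plus $m^{-2}$ times the variance of the degenerate part. We bound the expectations of these three terms.

The projection on $O$ is
$$a[\mathbf 1(R<v)-\mathbf 1\{Y\le\widehat q(v)\}]+a\sum_\ell\nabla\mathcal K_\ell\,\bar e_\ell.$$
Given $W$, the two indicators differ with probability $O(\mathbb E|e|)=O(m^{-1/2})$. By (S.2) and (S.4), the $L_2$ norm of the projection is at most a constant times
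$$\|a\|_{\mathcal C}\Big\{m^{-1/4}+\sum_\ell(2^\ell/m)^{1/2}\Big\}\lesssim\|a\|_{\mathcal C}m^{-1/4}.$$

Up to an $\mathcal F$-measurable term, the projection on $O'$ is $\sum_\ell\widehat\Delta_\ell-\Delta^*(R',T')$. Here, with $I=I_\ell(T')$,
$$\widehat\Delta_\ell=\frac{HP_{\mathcal C}(T\in I)}{h_\ell}\int a(w)\nabla\widehat b_\ell(w)[\mathbf 1\{Y'\le\widehat q(v(w))\}-v(w)]\,d\mathbb P(w\mid T\in I).$$
For $\ell>\ell_0$, Jensen's inequality and (S.3) give $\|\widehat\Delta_\ell\|_2\lesssim2^{-\ell/2}\|a\|_{\mathcal C}$. Three replacements turn $\widehat\Delta_{\ell_0}$ into $\Delta^*(R',T')$. We bound the $L_2$ cost of each by Jensen's inequality.

- Replacing the leading factor by one costs $O(H^s)\|a\|_{\mathcal C}$.
- Replacing $\widehat b_{\ell_0}$ by $b$ costs $O(2^{-\ell_0/2})\|a\|_{\mathcal C}$.
- Replacing $\mathbf 1\{Y'\le\widehat q(v)\}$ by $\mathbf 1(R'\le v)$ costs $O(m^{-1/4})\|a\|_{\mathcal C}$, since given $(w,T')$ these indicators differ with probability $\mathbb E|e(T')|$.

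This projection therefore has norm $O(2^{-\ell_0/2})\|a\|_{\mathcal C}$.

Finally, (S.4) gives
$$\|\mathsf k_\ell\|_2^2\lesssim\|a\|_{\mathcal C}^2\,2^\ell H/h_\ell\lesssim\|a\|_{\mathcal C}^2(2^\ell+2^{-\ell/2}H/h).$$
The degenerate part has second moment at most
$$\Big(\sum_\ell\|\mathsf k_\ell\|_2\Big)^2\lesssim\|a\|_{\mathcal C}^2(\sqrt m+2^{-\ell_0/2}H/h).$$
Adding these bounds to that of Step 3, and using $m^{-1/2}\le2^{-\ell_0}$, completes the proof. ∎

### S.2 Proof of Theorem 1

Constants in this section may also depend on $K$, the spline degree and the mesh ratio. Let $c^\top A^{-1}c\le1$ and $a_k=c^\top A^{-1}D_k$. Then $\sum_k\mathbb E\{b_k(v_k\mid W_k)a_k^2\}\le1$, so $\mathbb Ea_k^2\le\Lambda$. It suffices to treat one response, and we drop $k$.

Write $a=Z^\top f(T)$, where the coordinates of $f$ are splines or constants. Condition A1 gives $\|f\|_2\lesssim1$. Rescaling each knot interval gives $\|f'\|_2\lesssim J_n$. Put $\Delta_a(u,t)=f(t)^\top\delta(u,t)$, so that
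$$\Delta^*(u,t)=\mathbb E\{\Delta_a(u,T)\mid T\in I_{\ell_0}(t)\}.$$
The function $\delta$ is bounded, and $h_*\le2^{3\ell_0/2}/n\le(\log n)^{3/2}/n$. For $t,t'$ in an interval $I$ of length $h_*$, we have $|f(t)-f(t')|^2\le h_*\int_I|f'|^2$. Summing over these intervals,
$$\mathbb E\{(\Delta^*-\Delta_a)(R,T)\}^2\lesssim\sum_I\frac1{h_*}\iint_{I\times I}\int_0^1|\Delta_a(u,t)-\Delta_a(u,t')|^2\,du\,dt\,dt'\lesssim(J_nh_*)^2+\omega_n^2.$$

Condition on the cell memberships of all observations. Suppose that every cell count lies in $[nH/(2\Lambda),2\Lambda nH]$. This event has probability tending to one by the Chernoff bound, and $\mathcal E_n$ is its intersection over the responses. The cells are conditionally independent, with $m\asymp nH\asymp\sqrt n\log n$. Since $s>1/2$, we have $mH^{2s}\to0$, so Lemma 1 applies.

The contribution of this response to $\sqrt n\,c^\top A^{-1}R_n^{\rm sc}$ equals
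$$\sum_{\mathcal C}\ \sum_{\text{four rotations}}m\mathcal R+\sum_{i\text{ retained}}(\Delta^*-\Delta_a)(R_i,T_i)-\sum_{i\text{ left out}}\{a(W_i)\psi_\tau(R_i-v_i)+\Delta_a(R_i,T_i)\}.$$
Both $\sum_{\mathcal C}H\|a\|_{\mathcal C}^2$ and $\sum_{\mathcal C}H\|a\|_{\mathcal C}$ are bounded, and $H/(mh)\asymp1$. After division by $\sqrt n$, the three terms satisfy the following bounds.

- By Lemma 1, the first has mean $O(1/\log n+\sqrt n\,h_*^s)$ and variance $O(2^{-\ell_0/2}+nHh_*^{2s})$.
- The second is a sum of independent centered terms, with second moment $O\{(J_nh_*)^2+\omega_n^2\}$.
- The third has $L_2$ norm $O(n^{-1/2}\sum_{\mathcal C}\|a\|_{\mathcal C})=O(1/\log n)$.

These bounds tend to zero uniformly in $c$, because $\ell_0\to\infty$, $nh_*^{2s}\to0$ and $J_nh_*\le(J_n/n)^{1/4}$. For the vector bound, take $c$ to be each column of $A^{1/2}$ and add the $O(J_n)$ second moments. ∎

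### S.3 Proof of Theorem 2

Let $\sigma^2=J/n_*$. Since $(1/r-1)_+\le\chi\le1/r$, the definitions give
$$n_*\le n,\qquad J\lesssim n\rho,\qquad nH\asymp\rho^{-1},\qquad \rho^2\le\sigma^2\lesssim\rho.$$
The inequality $\rho^{2+\chi+1/s}\ge n^{-2}$ gives $h^s\le\rho$ and $nH^{1+2s}\lesssim1$. Also $m_{\bar\nu}\to\infty$, so Lemma 1 applies to every block.

Extend the sample to an infinite independent sequence and fill the blocks from it. The blocks are then independent, with laws $P_{\mathcal C}$. Each cell needs $4\sum_\nu m_\nu\le nH/(2\Lambda)$ observations. Hence this ideal estimator differs from the actual one with probability at most $H^{-1}\exp\{-nH/(8\Lambda)\}$. This probability decays faster than any power of $n$, and both estimators are bounded. It suffices to study the ideal estimator, whose bins are independent.

Fix a bin. By Taylor's theorem there is $\vartheta^*=(\theta^{*\top},\xi^\top)^\top$ such that $|\vartheta^*|\le3\Lambda$ and $|P(Jt-j+1)^\top\theta^*-\alpha(t)|\le\Lambda\rho$ on the bin.

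**Lemma 2.** *The final iterate satisfies $\mathbb E|\vartheta_0-\vartheta^*|^2\lesssim\sigma^2$ and $|\mathbb E\vartheta_0-\vartheta^*|\lesssim\rho$.*

*Proof.* Let $\mathbb E_*$ denote expectation under the average of the bin's $N$ laws $P_{\mathcal C}$. By A1, $\mathbb E_*DD^\top\succeq\Lambda^{-3}I$ and $|D|\le\Lambda\lceil r\rceil$. Define
$$\Psi(\vartheta)=\mathbb E_*[D\{\tau-G([D^\top\vartheta]\mid W)\}].$$
Then $|\Psi(\vartheta^*)|\lesssim\rho$. Applying Lemma 1 to each coordinate of $D$ gives, for every fixed $\vartheta$,
$$|\mathbb E\widehat\Psi_\nu(\vartheta)-\Psi(\vartheta)|\lesssim\nu^2\rho,\qquad \operatorname{tr}\operatorname{Var}\widehat\Psi_\nu(\vartheta)\lesssim\frac{1+H/(m_\nu h)}{Nm_\nu}\lesssim\nu^4\sigma^2. \tag{S.5}$$

Write $\Psi(\vartheta)-\Psi(\vartheta^*)=-A_\vartheta(\vartheta-\vartheta^*)$, where $A_\vartheta=\mathbb E_*(gDD^\top)$. Here $g$ is the difference quotient of $u\mapsto G([u]\mid W)$ between $D^\top\vartheta^*$ and $D^\top\vartheta$, read as the derivative when these points coincide.

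For large $n$, $D^\top\vartheta^*\in[3\kappa,1-3\kappa]$. Thus, for $|\vartheta|\le4\Lambda$, A2 gives
$$1\lesssim g\le\Lambda,\qquad |g-b(D^\top\vartheta^*\mid W)|\lesssim|\vartheta-\vartheta^*|.$$
Consequently, for some constant $\varrho\in(0,1)$,
$$\|I-\mu A_\vartheta\|\le\varrho,\qquad \|A_\vartheta-A_{\vartheta^*}\|\lesssim|\vartheta-\vartheta^*|. \tag{S.6}$$

Let $x_\nu=\vartheta_\nu-\vartheta^*$. The error before projection is
$$y_{\nu-1}=(I-\mu A_{\vartheta_\nu})x_\nu+\mu\{\Psi(\vartheta^*)+\widehat\Psi_\nu(\vartheta_\nu)-\Psi(\vartheta_\nu)\}.$$
The blocks with index $\nu$ are independent of $\vartheta_\nu$, and projection does not increase the error. By (S.5), (S.6) and $\rho\le\sigma$,
$$\|x_{\nu-1}\|_2\le\|y_{\nu-1}\|_2\le\varrho\|x_\nu\|_2+O(\nu^2\sigma).$$
Iterating shows that $\|x_\nu\|_2$ and $\|y_\nu\|_2$ are $O\{\varrho^{\bar\nu-\nu}+(\nu+1)^2\sigma\}$. Since $\varrho^{\bar\nu}=o(n^{-1})$, the first claim follows.

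Projection acts only when $|y_{\nu-1}|>1$, and it moves the point by at most $|y_{\nu-1}|$. Hence $|x_{\nu-1}-y_{\nu-1}|\le|y_{\nu-1}|^2$. Take expectations in the expression for $y_{\nu-1}$, and use (S.6) to replace $A_{\vartheta_\nu}$ by $A_{\vartheta^*}$. This gives
$$|\mathbb Ex_{\nu-1}|\le\varrho|\mathbb Ex_\nu|+O(\nu^2\rho+\|x_\nu\|_2^2+\|y_{\nu-1}\|_2^2).$$
Because $\sigma^2\lesssim\rho$,
$$|\mathbb Ex_0|\lesssim\varrho^{\bar\nu}+\sum_{\nu=1}^{\bar\nu}\varrho^{\nu-1}\{\nu^4\rho+\varrho^{2(\bar\nu-\nu)}\}\lesssim\rho.\qquad∎$$

Lemma 2 gives $\mathbb E\|\widehat\alpha-\alpha\|_2^2\lesssim\sigma^2+\rho^2$, and $\sigma\asymp\rho$ when $\chi=1/r$. Independence of the bins gives $\mathbb E|\widehat\xi-\xi|^2\lesssim\sigma^2/J+\rho^2\lesssim\rho^2$. The choice $\chi=0$ is admissible when $r\ge1$. This proves Theorem 2. ∎

### S.4 Proof of Theorem 3

Use the notation of Section S.3 with sample size $n'$ and $\chi=\chi_r$. Extend the subsamples independently, and first consider the ideal estimators. Each $\widehat\alpha_k$ lies in a space of piecewise polynomials of dimension $\lceil r\rceil J$. Its orthonormal coordinates are the independent vectors $\widehat\theta_j/\sqrt J$. By Lemma 2, its covariance matrix has operator norm $O(1/n_*)$.

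Let $\bar f$ and $\Sigma$ be the mean and covariance of $\widehat\alpha_k-\widehat\alpha_{k'}$. Whatever the dependence between the responses, $\Sigma$ is at most twice the sum of their covariance matrices. Thus $\|\Sigma\|\lesssim1/n_*$. Lemma 2 also gives $\|\bar f-(\alpha_k-\alpha_{k'})\|_2\lesssim\rho$.

The two factors in (2.5) are independent and identically distributed. Therefore $\mathbb E\widehat d^{\,2}_{kk'}=\|\bar f\|_2^2$, and
$$\operatorname{Var}\widehat d^{\,2}_{kk'}=2\langle\bar f,\Sigma\bar f\rangle+\operatorname{tr}\Sigma^2\lesssim\frac{\|\bar f\|_2^2}{n_*}+\frac J{n_*^2}\lesssim\rho^2\|\bar f\|_2^2+\rho^4.$$
The last step uses $\chi_r\ge1/(2r)$.

Take $c_1$ large. If $\alpha_k=\alpha_{k'}$, then $\|\bar f\|_2\le\eta/2$. Otherwise $\|\bar f\|_2\ge3\eta/2$. In both cases, Chebyshev's inequality shows that the comparison with $\eta^2$ errs with probability $O(\rho^2/\eta^2)\le1/8$. For large $n_0$, passing to the actual estimators adds at most $1/8$.

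The $S$ comparisons are independent. By Hoeffding's inequality, the probability that at least half of them err is at most $e^{-S/8}$. A union bound over pairs of responses completes the proof. ∎

### S.5 Proof of Theorem 4

We use mixtures over nuisance perturbations, as in Robins et al. (2009) and Kennedy et al. (2024). We factor the likelihood over clusters of nearby design points, as in Shen et al. (2020). The construction must also keep the restriction (2.1) exact at every age.

*Step 1: a family satisfying the model.* Fix a smooth function $\Xi$ with compact support in $(0,1)$ that equals one near $\tau$. Choose $\beta>0$ so small that $\Xi=1$ on $[\tau-3\beta,\tau+3\beta]$ and $\beta|\Xi'|\le1/16$. Put $u_0=\tau-2\beta$ and $u_1=\tau+2\beta$. Fix a smooth $\phi$ that is supported in $[u_1-\beta,u_1+\beta]$ and equals one near $u_1$.

Let $T$ be uniform, $X\in\{0,1\}$ and $Y\in[0,1]$. Take a small constant $\gamma>0$ and functions $\theta=\theta(t)$ and $\zeta=\zeta(t)$, with $|\zeta|\le\sqrt2$. Define
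$$F(y\mid t)=y+\theta\zeta\phi(y)/\gamma,$$
$$F_1(y\mid t):=\mathbb P(Y\le y,X=1\mid t)=\frac y2-\beta\Xi(y)+\frac{\phi(y)}2\{\gamma\zeta(y-u_1)+\theta(1+\gamma\zeta)(\zeta/\gamma-1)\}.$$
First choose $\gamma$ small, and then let $\sup|\theta|$ be small. The $y$-derivatives of $F_1$ and $F-F_1$ then lie in $[1/4,3/4]$ and are uniformly Lipschitz in $y$. These formulas therefore define a law $P_{\theta,\zeta}$. Under it, $X$ is Bernoulli$(1/2)$ and independent of $T$. Let $C$ consist of an intercept and $q-1$ independent random signs. Conditions A1 and A2 hold for large $\Lambda$.

We have $(F-F_1)(u_0\mid t)=\tau/2$ and $F(u_0\mid t)=u_0$. So the rank quantile at $X=0$ is $u_0$. For small $x$,
$$F_1(u_1+x\mid t)=\frac\tau2+\frac{1+\gamma\zeta}2\{x+\theta(\zeta/\gamma-1)\}.$$
This equals $\tau/2$ at $x=\theta(1-\zeta/\gamma)$, where $F(u_1+x\mid t)=u_1+\theta$. Hence (2.1) holds for every $\zeta$, with intercept $u_0$ and curve
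$$\alpha(t)=4\beta+\theta(t).$$

Response 1 has this law. Given the common covariates, the other responses are drawn independently from the conditional law under $P_{0,0}$. They carry no further information about $\theta$.

*Step 2: the priors.* Take $\chi=1/r$ for the curve, $\chi=1/(2r)$ for the partition, and $\chi=0$ for the coefficient. Let $\rho=\rho_n(\chi)$, $n_*=\rho^{-2-\chi}$ and $\epsilon=c_0\rho$, where $c_0\le1$ is a small constant. Implied constants below do not depend on $c_0$. For signs $o_j\in\{-1,1\}$, set
$$\theta_o(t)=\epsilon\sum_{j=1}^Jo_j\varphi(Jt-j+1).$$
In the first two problems, $J=\lceil\rho^{-1/r}\rceil$ and $\varphi$ is a fixed nonzero smooth function supported in $[1/4,3/4]$. In the third, $J=1$ and $\varphi\equiv1$. In all cases A4 holds and $J\lesssim n_*$. We use one of two families.

If $1/s\le2+\chi$, then $n_*=n$, and we take $\zeta\equiv0$. In this family $R=Y$, and A3 is immediate.

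If $1/s>2+\chi$, put $h=\rho^{1/s}$. Then $n_*=n^2h$, $Jh\to0$, and $nh=n^{-c}$ for some $c>0$. With independent random signs $\varsigma_i$, take
$$\zeta(t)=\varsigma_i\cos(\pi x/2)+\varsigma_{i+1}\sin(\pi x/2)\qquad\text{for }t=(i+x)h,\ 0\le x\le1.$$
We have
$$|(\theta\zeta)(t)-(\theta\zeta)(t')|\lesssim\epsilon\min\{1,|t-t'|/h\}\le|t-t'|^s,$$
so A3 holds. Moreover $\mathbb E\zeta(t)=0$ and $\mathbb E\zeta(t)^2=1$, which gives $\mathbb E\{(1+\gamma\zeta)(\zeta/\gamma-1)\}=0$. After averaging over $\zeta$, the law of a single observation therefore does not depend on $\theta$.

In either family, write $Q_\theta=\mathbb E_\zeta P_{\theta,\zeta}^{\otimes n}$.

*Step 3: clusters.* In the first family, each observation is its own cluster and is called informative. In the second, link observations whose ages differ by less than $2h$. The clusters are the connected components, and those with at least two observations are called informative.

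Different clusters depend on disjoint sets of signs $\varsigma_i$. Given the ages, $Q_\theta$ is therefore a product over clusters. Only the informative factors depend on $\theta$.

In the second family, fix an integer $k_0>1/c$. The probability that some cluster has more than $k_0$ points is at most $n(4k_0nh)^{k_0}=o(1)$. We work on the complementary event. On it, for large $n$, a cluster meeting the support of bump $j$ lies inside bin $j$.

Let $N_j$ count the informative clusters meeting that support, and set $N_j=0$ off the event. Then
$$\mathbb EN_j\lesssim n_*/J,\qquad \mathbb EN_j^2\lesssim(n_*/J)^2. \tag{S.7}$$
In the first family these are binomial moment bounds. In the second, $N_j$ is at most the number of linked pairs in bin $j$. That number has mean $O(n^2h/J)$. Separating two pairs according to whether they share zero, one or two observations bounds its second moment by
$$O\{(n^2h/J)^2+n^3h^2/J+n^2h/J\}.$$
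Since $nh\le1$ and $J\lesssim n_*$, this proves (S.7).

The conditional density of one observation has the form $p_{0,\zeta}+\theta\dot p_\zeta$, with $p_{0,\zeta}\ge1/4$ and $|\dot p_\zeta|\lesssim1$. Relative to $Q_0$, the likelihood ratio of a cluster is a weighted average over $\zeta$ of $\prod_i\{1+\theta(T_i)\dot p_\zeta/p_{0,\zeta}\}$. The weights do not depend on $\theta$, and the number of factors is bounded. For a cluster counted by $N_j$, this ratio is
$$1+o_jL_1+L_2,\qquad |L_1|\lesssim\epsilon,\qquad |L_2|\lesssim\epsilon^2. \tag{S.8}$$
Here $L_1$ and $L_2$ do not depend on $o$. Both have mean zero under $Q_0$, because the ratio has mean one for each value of $o_j$.

*Step 4: estimation.* Suppose that $o$ and $o'$ differ only in coordinate $j$. By (S.8) and subadditivity, the conditional squared Hellinger distance between $Q_{\theta_o}$ and $Q_{\theta_{o'}}$ is $O(\epsilon^2N_j)$. By (S.7), their total variation distance is at most
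$$O\{\epsilon(n_*/J)^{1/2}\}+o(1).$$
In both estimation problems this is $O(c_0)+o(1)$, which is at most $1/2$ for small $c_0$. Under the uniform prior on $o$, any estimate of $o_j$ then errs with probability at least $1/4$.

Given a curve estimator, estimate $o_j$ by the nearer of the two candidate curves on bin $j$. Each wrong sign contributes at least $\epsilon^2\|\varphi\|_2^2/J$ to the squared loss. This is Assouad's argument, and it gives risk $\gtrsim\epsilon^2$.

For the coefficient, recode $X$ as $1-X$. The curve becomes the constant $-4\beta-o_1\epsilon$, and the intercept becomes $u_1+o_1\epsilon$. The same two-point argument gives risk $\gtrsim\epsilon^2$.

*Step 5: grouping.* Let $\bar Q$ be the average of $Q_{\theta_o}$ over $o$, and let $o'$ be an independent copy of $o$. Condition on the ages, and write $\langle\cdot,\cdot\rangle$ for the inner product in $L_2(Q_0)$. By (S.8),
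$$\mathbb E_{Q_0}\Big(\frac{d\bar Q}{dQ_0}\Big)^2=\prod_j\mathbb E_{o_j,o_j'}\prod_{\text{clusters counted by }N_j}\{1+\langle o_jL_1+L_2,\ o_j'L_1+L_2\rangle\}.$$
Each factor is nonnegative, so we may use $1+x\le e^x$. For bin $j$, the resulting exponent is the sum of two terms. The first is $\sum\langle L_2,L_2\rangle=O(\epsilon^4N_j)$. The second is centered in $(o_j,o_j')$ and is bounded by $O(\epsilon^2N_j)$. Hoeffding's lemma and $N_j\le N_j^2$ bound the display by $\exp\{O(\epsilon^4\sum_jN_j^2)\}$.

The conditional total variation distance is at most one, and at most the square root of the $\chi^2$ divergence. It is therefore $O\{(\epsilon^4\sum_jN_j^2)^{1/2}\}$. Averaging over the ages and using (S.7) with $\chi=1/(2r)$ gives
$$\operatorname{TV}(\bar Q,Q_0)\le O(\epsilon^2n_*/\sqrt J)+o(1)=O(c_0^2)+o(1)\le\frac12.$$

Every law mixed in $Q_0$ has $M_0=1$. Every law mixed in $\bar Q$ has $M_0=2$ and $d_{\min}=c_0\|\varphi\|_2\,\rho$. Any estimator of $M_0$ thus errs with probability at least $1/4$ under one of these laws. Taking $c_2=c_0\|\varphi\|_2$ completes the proof. ∎
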